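# The Computational Price of Learning a Task Graph with Known Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multitask networks whose connectivity is known, but whose edge weights must be learned from noisy local estimates of $M$-dimensional tasks. We measure the excess mean-square deviation over the Bayes estimator that knows the weights. On bounded-degree networks of size polynomial in $M$, an excess of $O(\log M/M)$ is statistically attainable. We show that, under the partite hypergraphic planted clique conjecture, this rate is out of reach in polynomial time on some of the most common topologies. On the eight-neighbor lattice of width $a$, the best polynomial-time rate is $\min\{a,\sqrt M\}/M$, up to subpolynomial factors. On every bounded-degree expander with at least $M$ agents it is $M^{-1/2}$, which can be attained without knowing the connectivity at all. The lower bounds hold when every agent is observed in white Gaussian noise of the same known variance, and they apply to centralized and decentralized strategies alike. The matching upper bounds are unconditional and allow arbitrary weights.

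**Index Terms:** Decentralized learning, Gaussian graphical models, graph learning, multitask learning, statistical-computational gaps.

## I. Introduction

Agents with related tasks can reduce their estimation errors by cooperating. A standard way to describe the relations is a Gaussian Markov random field (GMRF) whose precision matrix is a graph Laplacian $L$ [2]. Suppose the rows of $Y\in\mathbb R^{K\times M}$ are the non-cooperative estimates of $K$ agents, with unit noise variance. The Bayes-optimal way to cooperate is then

$$
\arg\min_W\ \|Y-W\|_F^2+\operatorname{Tr}(W^\top LW)=(I+L)^{-1}Y. \tag{1}
$$

The weights in $L$ are rarely available. Wan and Vlaski [1] proposed to learn them from $Y$, assuming that the connectivity is known. Their error bound vanishes when the dimension grows and the noise tends to zero. It depends on the topology through local quantities, which are large at hubs. Cooperation is most useful, however, when the noise exceeds the differences between tasks. This leaves two questions. How closely can a practical strategy approach (1) at a fixed noise level? Which feature of the topology limits it?

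We find that the main limitation is computational, and that it appears on graphs with no hubs. The table gives the excess error per agent and coordinate when $K$ is polynomial in $M$. The exponents in the last three rows are optimal under Assumption 2 below.

| Known topology | No time limit | Polynomial time |
|---|---|---|
| Bounded treewidth | $O(\log M/M)$ | $O(\log M/M)$ |
| Eight-neighbor $a\times b$ lattice, $a\le b$ | $O(\log M/M)$ | $\min\{a,\sqrt M\}/M$ |
| Cubic lattice of side at least $\sqrt M$ | $O(\log M/M)$ | $M^{-1/2}$ |
| Any bounded-degree expander, $K\ge M$ | $O(\log M/M)$ | $M^{-1/2}$ |

Without noise, fitting the weights by maximum likelihood is a convex program [4]. Additive noise alone thus creates a barrier, with no hidden agents and no uncertainty about which edges are allowed.

### A. Relation to Existing Studies

**Multitask learning with unknown relations.** The model is that of [1]. Our criterion is the empirical Bayes regret of Efron and Morris [7], whose unstructured estimator has excess error of order $K/M$. Blanchard, Fermanian and Marienwald [8] learn convex combinations of local means and approach an oracle as the dimension grows. These works do not give computational lower bounds.

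**Graph learning.** Learning a Laplacian from noisy smooth signals is commonly approached by nonconvex alternating minimization [3]. For clean signals, Soloff, Guntuboyina and Jordan [5] and Pavez [6] obtain the rate $\sqrt{\log K/M}$ in symmetrized Stein loss without sparsity. Theorem 2(b) adapts their argument. Our lower bound shows that knowing a sparse graph need not improve this exponent once the signals are noisy.

**Computational lower bounds.** Planted clique reductions for sparse principal component analysis (PCA) begin with [9]. We use the Gaussianization of [10], the rotation and cloning steps of [11], and the noise completion step and hardness assumption of [12]; see also [13]. The closest hardness result known to us is [14], which treats structured sparse PCA, including one path through densely connected layers. Here the degree is bounded, and the loss is averaged over all agents, so hiding one component is not enough. Our paths are inspired by the unpredictable walks of [15], [16], which were used for information-theoretic detection bounds in [17].

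### B. Summary of Contributions

- **A barrier on known sparse graphs.** The main result, Theorem 3, is a lower bound for all polynomial-time learners on lattices and expanders with equal noise levels.
- **A reduction that respects geometry.** We encode a planted hypergraph clique as a lattice path, with an arbitrarily small loss in the exponent of the signal strength.
- **Matching guarantees.** A hierarchical strategy has excess error $O(s\log M/M)$ on networks with separators of size $s$. Together with two applications of known tools, Theorems 1 and 2(b), this gives the table.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and $\mathbf 1_U$ for the indicator vector of $U$. The principal submatrix on $U$ is $A_U$, and $\oplus$ denotes a block-diagonal sum. The symbol $\lesssim$ hides an absolute constant. As in [12], algorithms may use real arithmetic and Gaussian sampling.

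## II. Models and Proposed Algorithm

### A. GMRF Prior and Noisy Iterates

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known graph on $K$ agents. Put $b_e=e_k-e_\ell$ for an edge $e=(k,\ell)$, and $b_e=e_k$ for the self-loop at $k$. The admissible generalized Laplacians form the cone

$$
\mathcal C_{\mathcal G}=\Big\{L=\sum_e a_eb_eb_e^\top:\ a_e\ge0,\ L\succ0\Big\}.
$$

**Assumption 1 (Gaussian model).** The columns of the task matrix $W^o\in\mathbb R^{K\times M}$ are independent $\mathcal N(0,L^{-1})$ vectors, for an unknown $L\in\mathcal C_{\mathcal G}$. The agents hold the rows of $Y=W^o+Z$, where $Z$ is independent of $W^o$ and has independent standard Gaussian entries.

Any known common noise variance reduces to this case by scaling. The model is the isotropic case of the Gaussian surrogate for stochastic gradient iterates in [1]. It is exact when agents average Gaussian observations of their tasks. In that case the raw observations can be resampled from their averages, so our lower bound also covers strategies that process polynomially many raw observations.

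### B. The Price of Unknown Weights

Write $C=I+L^{-1}$ and $P_L=(I+L)^{-1}=I-C^{-1}$. A *learner* is any possibly randomized map from $(\mathcal G,Y)$ to an estimate $\widehat W$. Its *price* is

$$
\sup_{L\in\mathcal C_{\mathcal G}}\frac{\mathbb E\|\widehat W-W^o\|_F^2-\mathbb E\|P_LY-W^o\|_F^2}{KM}
=\sup_{L\in\mathcal C_{\mathcal G}}\frac{\mathbb E\|\widehat W-P_LY\|_F^2}{KM}. \tag{2}
$$

Equality holds because $P_LY=\mathbb E[W^o\mid Y]$. The non-cooperative choice $\widehat W=Y$ has price at most one. A learner need not output a Laplacian.

### C. Hierarchical Cooperation

A *separator tree of width $s\ge1$* splits $\mathcal V$ recursively into singletons. Each split $U=U_1\cup U_2$ must satisfy $|U_i|\le2|U|/3$, and some set of at most $s$ vertices must meet every path of $\mathcal G$ from $U_1$ to $U_2$.

A tree decomposition with bags of size at most $s$ yields such a tree. Indeed, removing a suitable bag leaves at most $|U|/2$ vertices of $U$ in each component. These pieces, together with the individual vertices of $U$ in the bag, can be grouped greedily into two sets of size at most $2|U|/3$.

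**Algorithm 1: Hierarchical multitask learning**

If $M<128$, return $Y$. Otherwise divide the columns into two halves. Run the following phases, and repeat them with the halves exchanged.

*Phase I (learning).* Let $S$ be the sample second-moment matrix of the first half, which has $m$ columns. Call a tree node $U$ *small* if $|U|\le m/16$, and put $\tau_U=66\sqrt{|U|/m}$. At singletons set $\widehat C_U=S_U$. At the other small nodes, proceed upward:

1. Set $B=\widehat C_{U_1}\oplus\widehat C_{U_2}$.
2. In $B^{-1/2}S_UB^{-1/2}$, replace each eigenvalue in $[e^{-\tau_U},e^{\tau_U}]$ by one. Call the result $H$.
3. Set $\widehat C_U=B^{1/2}HB^{1/2}$.

*Phase II (cooperation).* For each maximal small node $U$ and each column $y$ of the second half, return $(I-\widehat C_U^{-1})y_U$.

Each maximal small node is a group of fewer than $M$ agents, and different groups use none of each other's data.

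## III. Estimation Quality Analysis

### A. Attainable Prices

When computation is free, a small average degree suffices for a nearly parametric rate.

**Theorem 1 (Statistical price).** Under Assumption 1, for every graph there is a learner with price

$$
\lesssim\Big(1+\frac{|\mathcal E|}{K}\Big)\frac{\log(2KM)}{M}.
$$

*Proof:* See Appendix.

This learner combines exponentially many candidates. The next two run in polynomial time.

**Theorem 2 (Polynomial-time prices).** Under Assumption 1:

(a) Given a separator tree of width $s$, Algorithm 1 has price $\lesssim s\log(2M)/M$.

(b) A learner that solves a convex program and ignores $\mathcal G$ has price $\lesssim\sqrt{\log(2K)/M}$.

*Proof:* See Appendix.

### B. The Computational Barrier

Consider an $h$-uniform hypergraph whose vertices are divided into $p$ known parts of size $D$. Under $H_0$, each $h$-set is a hyperedge independently with probability $1/2$. Under $H_1$, we also choose one vertex uniformly from each part and add all $h$-sets of chosen vertices.

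**Assumption 2 (Partite hypergraphic planted clique).** Fix any $h\ge3$ and $\delta>0$. If $D\to\infty$ and $p\le D^{1-\delta}$, no randomized polynomial-time test has both error probabilities tending to zero.

This is the $k$-$\mathrm{HPC}^s$ assumption of [12, Conjecture 2.3], restricted to cliques polynomially smaller than the conjectured threshold.

The *slab of side $\omega$* is the nearest-neighbor grid of size $\omega\times\omega\times2$. A *model* of a graph $\mathcal H$ in $\mathcal G$ assigns disjoint connected vertex sets, called branch sets, to the vertices of $\mathcal H$, so that adjacent vertices receive adjacent sets. We say that $\mathcal G$ *carries slabs of side $\omega$ with overhead $\beta$* if it contains at least $K/(\beta\omega^2)$ disjoint models of the slab, all with branch sets of size at most $\beta$.

**Theorem 3 (Computational price).** Let Assumptions 1 and 2 hold, and fix $0<\alpha\le1/2$. Suppose $\mathcal G_M$ carries slabs of side $\omega\ge M^\alpha$ with overhead $M^{o(1)}$, and that the graphs and models can be constructed in time polynomial in $M$. Then, for every $\varepsilon>0$, every polynomial-time learner has price greater than

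$$
M^{\alpha-1-\varepsilon}
$$

on $\mathcal G_M$ for infinitely many $M$. This remains true when all nonzero weights are restricted to $[1,(KM)^4]$.

*Proof:* See Appendix.

The hard priors consist of many long, thin clusters, each sharing one task. The two layers of the slab let clusters cross. We build one cluster from the planted clique and sample the others from the same distribution. A learner with small average error must then estimate the planted cluster well.

The difficulty is to build that cluster without knowing the clique. A hyperedge involves only a fixed number of planted vertices. Each point of the cluster must therefore depend on few of them, and it must nearly determine them, since summing over many alternatives dilutes the signal. Consecutive points must also be neighbors. The next lemma meets all three requirements.

**Lemma 1 (Path encoding).** Fix $q\ge7$ and $r=q^2$. Let $n$ be sufficiently large, $D\ge n$, and $(D/n)^r\le D$. Let $x$ be a list of $(r-q)n+q$ digits in $\{0,\dots,D-1\}$. For $0\le t<n^r$, there are explicit sets $I_t$ of $r$ digit positions and functions $y_t(x)\in\{0,\dots,n^r-1\}$ such that:

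(a) $y_t$ depends only on the digits in $I_t$, and $|y_{t+1}(x)-y_t(x)|\le1$;

(b) each value of $y_t$ arises from at most $D^{4q+3}$ of the $D^r$ assignments to $I_t$;

(c) any given set equals $I_t$ for at most $2^rn^q$ values of $t$.

*Proof:* See Appendix.

The losses in (b) and (c) are $D^{O(q)}$, while the path has length about $D^{q^2}$. Taking $q$ large gives the sharp exponent.

## IV. Impacts of Topologies

The eight-neighbor lattice joins points of a rectangle in $\mathbb Z^2$ that differ by at most one in each coordinate. An expander has at least $\varphi|U|$ edges leaving each set $U$ with $|U|\le K/2$, for a fixed $\varphi>0$.

**Lemma 2 (Networks that carry slabs).** The following graphs carry slabs of side $\omega\ge2$, and the models can be found in polynomial time:

(a) eight-neighbor lattices with both sides at least $2\omega$, with overhead $16$;

(b) cubic lattices with all sides at least $\omega$, with overhead $16$;

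(c) bounded-degree expanders, with $\omega=\Theta(\sqrt{K/\log K})$ and overhead $O(\log K)$.

*Proof:* See Appendix.

**Corollary 1 (Optimal exponents).** Let Assumptions 1 and 2 hold. Consider the following networks, constructible in time polynomial in $M$. Each admits a learner with price $O(\log M/M)$. The supremum of the exponents $\gamma$ for which a polynomial-time learner has price $O(M^{-\gamma})$ equals:

- $1-\min\{\alpha,1/2\}$ on eight-neighbor lattices whose shorter side is $M^{\alpha+o(1)}$, with $\alpha>0$;
- $1/2$ on cubic lattices with sides at least $\sqrt M$;
- $1/2$ on bounded-degree expanders with $K\ge M$.

*Proof:* A lattice with shorter side $a$ has a separator tree of width $a$: bisect the longer direction until single columns remain, then bisect the columns. Theorems 1 and 2 give the upper bounds. Lemma 2 and Theorem 3, applied with any slightly smaller slab exponent, give the lower bounds. ∎

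For example, consider the square eight-neighbor lattice. Suppose the excess error of the whole network must be at most the error of one isolated agent, that is, the price must be at most $1/K$. Dimension $M=O(K\log K)$ suffices statistically. In polynomial time, $M=O(K^{3/2}\log K)$ suffices, and $M=K^{3/2-\varepsilon}$ does not.

The barrier persists at degree three. Replacing every slab vertex by a path of five vertices gives a graph of maximum degree three and treewidth $O(\omega)$ to which Theorem 3 applies.

## V. Conclusion

Known sparse connectivity makes a task graph statistically easy to learn from noisy iterates. Under Assumption 2, efficient learners can lose this advantage entirely, at the level of exponents. This happens on wide lattices with crossings and on expanders, whereas small separators preserve the advantage.

The lower bound is conditional and concerns worst-case weights. We do not know whether it follows from the ordinary planted clique conjecture. It also uses crossings, so planar networks, including the four-neighbor lattice, remain open. Finally, our upper bounds pool data beyond one-hop neighborhoods, and we have not optimized their communication cost.

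## Appendix

### Proof of Theorem 1

We use the following consequence of [18, Theorem 2.1]. Given $y\sim\mathcal N(f,I)$ and $N\ge2$ fixed matrices $A_j$ with $\|A_j\|\le1$, there is an estimator satisfying

$$
\mathbb E\|\widehat f-f\|^2\le\min_j\mathbb E\|A_jy-f\|^2+60\log N\quad\text{for all }f. \tag{3}
$$

Put $\eta=1/(KM)$ and $d=K+|\mathcal E|$. Round each weight of $L$ down to the grid $\{0,\eta,2\eta,\dots,1/\eta\}$, obtaining $L'\succeq0$.

Lower the weights one at a time. Suppose one weight drops from $a$ to $a'<a$, with incidence vector $b$, and let $P'$ be the resulting smoother. By the Sherman–Morrison formula, the trace of the smoother increases by

$$
\frac{(a-a')\|P'b\|^2}{1+(a-a')b^\top P'b}.
$$

If $a-a'\le\eta$, this is at most $2\eta$. Otherwise $a'=1/\eta$. The vector $P'b$ is the potential generated by a unit current between the ends of this edge, in the grounded network with Laplacian $(P')^{-1}$. The maximum principle gives $\|P'b\|_\infty\le b^\top P'b\le1/a'$, so the increase is at most $K\eta$.

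Thus $\Delta=P_{L'}-P_L$ has trace at most $2d/M$. Also $0\preceq\Delta\preceq I-P_L=C^{-1}$, which implies $\Delta C\Delta\preceq\Delta$. Hence

$$
\mathbb E\|P_{L'}Y-P_LY\|_F^2=M\operatorname{Tr}(\Delta C\Delta)\le2d.
$$

Apply (3), conditionally on $W^o$, to the $(1+K^2M^2)^d$ grid smoothers. Averaging over $W^o$ and dividing by $KM$ proves the theorem. ∎

### Proof of Theorem 2

*a) A rank inequality.* For positive definite $P,Q$, let $\lambda_i$ be the eigenvalues of $Q^{-1}P$, and define

$$
d(P,Q)=\max_i|\log\lambda_i|,\qquad F(P,Q)=\sum_i(\lambda_i-1)^2.
$$

The function $d$ is a metric, and it does not increase on passing to principal submatrices. If $\operatorname{rank}(P-P')+\operatorname{rank}(Q-Q')\le v$, then

$$
F(P,Q)\le F(P',Q')+2v\big(e^{d(P,Q)}-1\big)^2. \tag{4}
$$

To see this, note that the numbers of $\lambda_i$ above and below $x$ are the numbers of positive and negative eigenvalues of $P-xQ$. Each changes by at most $v$ when the pair is replaced by $(P',Q')$. Now use

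$$
F(P,Q)=\int_0^{e^{d(P,Q)}-1}2u\,\#\{i:|\lambda_i-1|>u\}\,du.
$$

*b) Sampling error.* For a small node, put

$$
\gamma_U=\sqrt{|U|/m}\le\tfrac14,\qquad \delta_U=d(S_U,C_U),\qquad \zeta_U=e^{\tau_U+\delta_U}-1.
$$

Let $\Gamma=C_U^{-1/2}S_UC_U^{-1/2}$. By [19, Theorem II.13], the square roots of its eigenvalues lie within $\gamma_U+u$ of one, except with probability $2e^{-mu^2/2}$. It follows that

$$
\Pr(\delta_U>6\gamma_U)\le2e^{-|U|/2},\qquad \mathbb E\zeta_U^4\lesssim\gamma_U^4. \tag{5}
$$

The first bound uses $u=\gamma_U$. For the second, use $e^{\delta_U}-1\le\|\Gamma-I\|\max\{1,\|\Gamma^{-1}\|\}$. The same tail bound gives $\mathbb E\|\Gamma-I\|^8\lesssim\gamma_U^8$ and $\Pr(\|\Gamma^{-1}\|>4)\le2e^{-m/32}$. Each diagonal entry of $\Gamma^{-1}$ has law $m/\chi^2_{m-|U|+1}$, so $\mathbb E\|\Gamma^{-1}\|^{16}\lesssim m^{16}$. Cauchy–Schwarz now gives $\mathbb E\|\Gamma^{-1}\|^8\lesssim1$, and a second application gives (5).

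*c) One merge.* Let $C'=C_{U_1}\oplus C_{U_2}$. By the Markov property, the cross-covariance of $U_1$ and $U_2$ factors through their separator. Therefore $\operatorname{rank}(C_U-C')\le2s$.

By construction, $d(\widehat C_U,C_U)\le\tau_U+\delta_U$. Applying this to the children gives $d(B,C')\le\sqrt{2/3}\,\tau_U+\delta_U$. If $\delta_U\le6\gamma_U=\tau_U/11$, then every nonzero $x\in\ker(C_U-C')$ satisfies

$$
\Big|\log\frac{x^\top S_Ux}{x^\top Bx}\Big|\le\sqrt{2/3}\,\tau_U+2\delta_U\le\tau_U.
$$

By the Courant–Fischer theorem, at most $4s$ eigenvalues then survive step 2, so $\operatorname{rank}(\widehat C_U-B)\le4s$.

Write $F_U=F(C_U,\widehat C_U)$. Use (4) on this event, and $F_U\le|U|\zeta_U^2$ on its complement:

$$
F_U\le F_{U_1}+F_{U_2}+\big(12s+|U|\,\mathbf 1\{\delta_U>6\gamma_U\}\big)\zeta_U^2.
$$

By (5), the last term has expectation $\lesssim s|U|/m$, and singletons contribute $\lesssim1/m$. Each agent belongs to $O(\log M)$ small nodes. Consequently,

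$$
\sum_{U\text{ maximal small}}\mathbb EF_U\lesssim sK\log M/M. \tag{6}
$$

*d) Proof of part (a).* The Bayes error for one column of $W^o$ on $U$, given only $y_U$, is $|U|-\operatorname{Tr}C_U^{-1}$. Splitting $U$ increases it by $\operatorname{Tr}(C_U^{-1}-C'^{-1})\le2s$, because this matrix has rank at most $2s$ and norm at most one. A maximal small node other than the root has size at least $m/48$. Thus at most $48K/m$ splits lie above these nodes, at a total cost $\lesssim sK/M$ per column.

Within a group, put $\Delta=\widehat C_U^{-1}-C_U^{-1}$. The additional error on an independent column is $\operatorname{Tr}(\Delta C_U\Delta)\le F_U$, since $C_U\succeq I$. Together with (6), this proves (a).

*e) Proof of part (b).* The matrix $\Omega=C^{-1}=I-P_L$ is a generalized Laplacian on the complete graph. Indeed, $P_L$ is entrywise nonnegative and $\Omega\mathbf 1=P_LL\mathbf 1\ge0$.

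Split the columns as before. Let $\widehat\Omega$ minimize $\langle S,\Omega'\rangle-\log\det\Omega'$ over all generalized Laplacians $\Omega'\preceq I$, and apply $I-\widehat\Omega$ to the other half. With $\Delta=\widehat\Omega-\Omega$, the excess error per column satisfies

$$
\operatorname{Tr}(\Delta C\Delta)\le\operatorname{Tr}(\widehat\Omega^{-1}\Delta C\Delta)=\langle C-\widehat\Omega^{-1},\Delta\rangle\le\langle C-S,\Delta\rangle.
$$

The last step is first-order optimality. Scaling $\widehat\Omega$ down preserves feasibility, so $\langle S,\widehat\Omega\rangle\le K$. Since its weights are nonnegative,

$$
\langle C-S,\widehat\Omega\rangle\le K\xi,\qquad \xi=\max_e\Big|\frac{b_e^\top Cb_e}{b_e^\top Sb_e}-1\Big|.
$$

There are at most $K^2$ ratios, each with law $m/\chi_m^2$. For $2\le v\le m/8$, the $L^v$ norm of $m/\chi_m^2-1$ is $\lesssim\sqrt{v/m}$. Taking $v=2+2\log K$ gives $\mathbb E\xi\lesssim\sqrt{\log(2K)/m}$. As $\mathbb E\langle C-S,\Omega\rangle=0$, the bound follows. If this $v$ exceeds $m/8$, return $Y$ instead. ∎

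### Proof of Lemma 1

Name the digits $x_{j,i}$, for $q\le j<r$ and $i\in\mathbb Z_n$. The remaining $q$ digits are dummies. Write $t=\sum_jt_jn^j$ in base $n$, and let $\lambda_j(t)$ be the projection onto $[0,1]$ of

$$
\frac{(t\bmod n^j)-n^{j-1}}{n^{j-q}}.
$$

Define

$$
f_t=\sum_{j=q}^{r-1}D^j\big[(1-\lambda_j(t))x_{j,t_j}+\lambda_j(t)x_{j,t_j+1}\big],\qquad y_t=\lfloor f_t/D^{q+3}\rfloor.
$$

Since $0\le f_t<D^r\le Dn^r$, the values $y_t$ lie in the required range.

Call level $j$ *moving* if $0<\lambda_j(t)<1$. This forces $t_{j-1}=1$ and $t_{j-2}=\dots=t_{j-q}=0$. Moving levels are therefore at least $q$ apart, and there are at most $q$ of them. Between $r-q$ and $r$ digits have a nonzero coefficient in $f_t$. Pad their positions with dummies to obtain $I_t$.

(a) Suppose $t\bmod n^j$ wraps around when $t$ increases by one. Then $\lambda_j$ changes from one to zero and $t_j$ increases by one modulo $n$, so term $j$ is unchanged. At any other step, term $j$ changes by at most $D^{j+1}n^{q-j}$. Hence

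$$
|f_{t+1}-f_t|\le rDn^q(D/n)^r\le D^{q+3}.
$$

(b) Fix the dummy digits and the digits at moving levels, in at most $D^{3q}$ ways. Distinct choices of the other digits contribute distinct integers to $f_t$, by uniqueness of base-$D$ expansions. At most $D^{q+3}$ of them give a prescribed $y_t$.

(c) The set $I_t$ leaves at most two possibilities for each $t_j$ with $j\ge q$. The lower digits have $n^q$ possibilities. ∎

### Proof of Theorem 3

Suppose a polynomial-time learner has price at most $\pi=M^{\alpha-1-\varepsilon}$ for all large $M$. We may assume $\varepsilon<\alpha$. We construct a test that contradicts Assumption 2.

*a) Parameters.* Put $r=q^2$ and $r'=\lceil(r+3)/(2\alpha)\rceil\ge r$. Fix $q$ so large that

$$
\frac{r-14q-20}{2r'}\ge\alpha-\frac\varepsilon2. \tag{7}
$$

Let $n\to\infty$, and set $D=\lceil n^{1+1/r'}\rceil$ and $M=(nD)^{r'}$. For large $n$ we have $(D/n)^{r'}\le2n\le D$, so

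$$
n^r\ge D^{r-1},\qquad D^{2r'-1}\le M\le D^{2r'}. \tag{8}
$$

Define

$$
T=D^{5q+6},\quad R=D^{r-4q-4},\quad \rho^2=\frac1{8D^{r'}\log^2M},\quad \rho_0^2=\frac{\rho^2}T,\quad \theta=\rho_0^2n^r.
$$

Take a hypergraph of uniformity $h=r+r'$. It has one part for each digit position in Lemma 1, and $r'$ further groups of $n$ parts each. There are $O(n)$ parts of size $D$, so Assumption 2 applies. Under $H_1$, the planted vertices in the digit parts define a uniformly random list $x$.

*b) From the hypergraph to Gaussian matrices.* Form a binary matrix as follows. Its rows are the distinct pairs $(I,a)$, where $I$ is one of the sets $I_t$ and $a$ selects a vertex in each part of $I$. Its $M$ columns select one vertex from each of the $r'$ further groups. An entry records whether the union of its row and column is a hyperedge.

Distinct entries correspond to distinct $h$-sets. Under $H_0$, they are independent fair bits. Under $H_1$, let $z$ indicate the rows with $a=x|_I$, and let $z'$ indicate the $n^{r'}$ fully planted columns. The entries in the support of $zz'^\top$ equal one, and the rest are independent fair bits.

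Put $\nu=1/\log M$. Let $\phi$ be the standard Gaussian density, and let $\phi_1$ be the density of $\mathcal N(\nu,1)$ conditioned on being at most $1/(2\nu)$. For large $M$, $\phi_1\le2\phi$. Replace each one by a sample from $\phi_1$, and each zero by a sample from $2\phi-\phi_1$. A fair bit becomes standard Gaussian. A planted entry becomes $\mathcal N(\nu,1)$ up to a superpolynomially small total variation error. Under $H_1$ we thus obtain $\nu zz'^\top$ plus standard Gaussian noise, up to total variation $o(1)$.

Multiply on the right by a Haar orthogonal matrix. This turns $z'$ into $n^{r'/2}u$, with $u$ uniform on the sphere and independent of $z$ and of the noise. Draw $\chi$ with $\chi^2\sim\chi_M^2$, and put $\kappa=\min\{1,\chi/(2\sqrt M)\}$. Multiply the matrix by $\kappa$ and add independent Gaussian noise of variance $1-\kappa^2$. Call the result $X$. Finally, set $X^\pm=(X\pm Z')/\sqrt2$, with $Z'$ a fresh standard Gaussian matrix.

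The vector $g=\chi u$ is standard Gaussian, and $\Pr(\chi>2\sqrt M)\to0$. Up to total variation $o(1)$, we therefore have

$$
H_0:\ X^\pm=Z^\pm,\qquad\qquad H_1:\ X^\pm=\rho zg^\top+Z^\pm. \tag{9}
$$

Here $g,Z^+,Z^-$ are standard Gaussian and independent of each other and of $x$. We work with the laws (9) from now on.

*c) Making room for crossing paths.* Call $(t,y)\in\{0,\dots,n^r-1\}^2$ a *cell*, and give each cell $n$ *slots*. Put $Q=25n$. Assign each slot a color $\psi\in\{0,\dots,Q-1\}$ that encodes its slot number, $t\bmod5$ and $y\bmod5$.

In a slab of side $\omega_0=Q(n^r+4)$, give this slot a cross centered at $Q(t+2,y+2)+(\psi,\psi)$. The cross consists of a horizontal segment in the lower layer and a vertical segment in the upper layer. Each extends a distance $2Q$ on both sides of the center.

Each cross is connected. Two horizontal segments in the same row have the same color, so their centers are at least $5Q$ apart. The same holds for vertical segments in the same column. Hence the crosses are disjoint. If two cells differ by at most one in each coordinate, the centers of their crosses differ by less than $2Q$ in each coordinate. One cross then passes directly under the other, so they are adjacent.

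By (8) and the choice of $r'$,

$$
\omega_0\le26n^{r+1}\le D^{r+2}\le M^\alpha\le\omega.
$$

Subdividing the given slabs yields $J\ge K/(4\beta\omega_0^2)$ disjoint models of the smaller slab, where $\beta=n^{o(1)}$ is the overhead. Each cross becomes a connected set of at most $(8Q+2)\beta\le n^2$ agents, which we call its *piece*. From (7) and (8), for large $n$,

$$
\frac{JR\theta^2}{K}\ge\frac{R\rho_0^4}{2704\,\beta n^2}\ge D^{r-2r'-14q-19}\ge\frac{D^{r-14q-20}}M\ge M^{\alpha-1-\varepsilon/2}. \tag{10}
$$

*d) Simulating the network.* We place $R$ paths in each of the $J$ models. Choose an index $c^*$ uniformly among the $JR$ paths. For every other index, draw an independent uniform digit list and form the path $(t,y_t)$ of Lemma 1. Path $c^*$ will be the one defined by the unknown list $x$.

In each cell, assign distinct uniformly random slots to the known paths that visit it. In every cell of the model containing $c^*$, also reserve one uniformly random unused slot. If this is impossible, stop and accept $H_0$. Path $c^*$ uses the reserved slots. Let $V_c$ be the union of the pieces along path $c$. These sets are disjoint and connected, and $n^r\le|V_c|\le n^{r+2}$.

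Under $H_1$, let $\mathcal A$ be the event that every cell is visited by fewer than $n$ paths, counting path $c^*$. By Lemma 1(b), a given cell violates this with probability at most $(RD^{4q+3-r})^n=D^{-n}$. There are polynomially many cells, so $\Pr(\mathcal A)\to1$.

Whatever the value of $c^*$, all the digit lists are independent and uniform. Given lists satisfying $\mathcal A$, the slots used in the cells form independent uniform injections. Therefore, **conditionally on $\mathcal A$, the index $c^*$ is uniform and independent of the family $(V_c)$.**

Define a matrix $A$ with rows indexed by agents and columns indexed by the pairs $(I,a)$. Column $(I,a)$ indicates the union of the reserved pieces in the cells $(t,y_t(a))$, over all $t$ with $I_t=I$. This matrix can be computed without knowing $x$, and

$$
Az=\mathbf 1_{V_{c^*}}.
$$

By Lemma 1(b), its row sums are at most $D^{4q+3}$. By Lemma 1(c), its column sums are at most $2^rn^{q+2}\le D^{q+3}$. The squared spectral norm is bounded by the product of these two quantities, so $\|A\|^2\le T$.

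Using fresh standard Gaussian $Z''$ and $g_c$, form

$$
Y=T^{-1/2}AX^++(I-AA^\top/T)^{1/2}Z''+\rho_0\sum_{c\ne c^*}\mathbf 1_{V_c}g_c^\top.
$$

Under $H_1$, put $g_{c^*}=g$. Conditionally on all the discrete choices,

$$
Y=\rho_0\sum_c\mathbf 1_{V_c}g_c^\top+Z, \tag{11}
$$

where $Z$ and the $g_c$ are independent and standard Gaussian. Run the learner on $Y$, and let $\widehat w_k^\top$ be row $k$ of its output. Given $\mathcal A$, the index $c^*$ is independent of the family $(V_c)$, the matrix $Y$ and the output, taken together.

*e) Applying the learner's guarantee.* Fix a family $(V_c)$. Put $\theta_c=\rho_0^2|V_c|\in[\theta,1]$, and

$$
\Sigma_0=\rho_0^2\sum_c\mathbf 1_{V_c}\mathbf 1_{V_c}^\top,\qquad P_0=I-(I+\Sigma_0)^{-1}.
$$

We approximate (11) by an admissible model. Let $\Lambda=(KM)^4$. Give weight $\Lambda$ to a spanning tree of each $V_c$, and weight zero to all other edges. Give self-loop weight $1/\theta_c$ to the agents in $V_c$, and $\Lambda$ to the remaining agents. The resulting $L$ belongs to $\mathcal C_{\mathcal G}$, and its nonzero weights lie in $[1,\Lambda]$.

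The vector $\mathbf 1_{V_c}$ is an eigenvector of $L$ with eigenvalue $1/\theta_c$. The nonzero Laplacian eigenvalues of an unweighted tree on at most $K$ vertices are at least $K^{-2}$. Thus

$$
0\preceq L^{-1}-\Sigma_0\preceq\eta I,\qquad \eta=K^2/\Lambda.
$$

The Kullback–Leibler divergence between the two laws of $Y$ is at most $KM\eta^2/4=o(1)$. Moreover, $\|P_L-P_0\|\le\eta$, and $\mathbb E\|Y\|_F^2\le2KM$ under (11).

Apply (2) and Markov's inequality under $L$, and transfer the resulting event to (11) by Pinsker's inequality. With probability $1-o(1)$, uniformly over the families,

$$
\|\widehat W-P_0Y\|_F^2\le2KM\pi\log M+2=o(JR\theta^2M). \tag{12}
$$

The last step uses (10).

*f) Recovering a direction correlated with $g$.* Work under $H_1$, conditionally on $\mathcal A$. Let $\widehat g$ be the conditional mean of $g$ given $c^*$, the family and $Y$. Every row of $P_0Y$ in $V_{c^*}$ equals $\rho_0\widehat g^\top$. Given $c^*$ and the family,

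$$
\widehat g\sim\mathcal N\Big(0,\frac{\theta_{c^*}}{1+\theta_{c^*}}I_M\Big),
$$

so $\|\widehat g\|\ge\sqrt{\theta M}/2$ with probability $1-o(1)$.

The clusters are disjoint and $c^*$ is an independent uniform index. Hence (12) implies that, with probability $1-o(1)$,

$$
\sum_{k\in V_{c^*}}\|\widehat w_k-\rho_0\widehat g\|^2\le\theta^2M/144.
$$

Let $k$ be the agent with the smallest summand. Since $\rho_0^2|V_{c^*}|\ge\theta$, it satisfies $\|\widehat w_k/\rho_0-\widehat g\|\le\sqrt{\theta M}/12$. For every agent $\ell$, put $u_\ell=\widehat w_\ell/\|\widehat w_\ell\|$, with $u_\ell=0$ if $\widehat w_\ell=0$. Then

$$
u_k^\top\widehat g\ge\|\widehat g\|-2\|\widehat w_k/\rho_0-\widehat g\|\ge\sqrt{\theta M}/3.
$$

Now condition on $c^*$, the family, $Y$ and the learner's random bits. This fixes $u_k$, while $g-\widehat g$ is centered Gaussian with covariance at most $I$. By (8),

$$
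\rho^2\theta M\ge\frac{D^{r-5q-8}}{64\log^4M}, \tag{13}
$$

which grows as a positive power of $M$. In particular $\theta M\to\infty$, and therefore $u_k^\top g\ge\sqrt{\theta M}/4$ with probability $1-o(1)$.

*g) The test.* Reject $H_0$ if

$$
\max_\ell\|X^-u_\ell\|_\infty>\log M.
$$

Under either hypothesis, $Z^-$ is independent of the vectors $u_\ell$. A union bound over polynomially many Gaussian variables gives $\max_\ell\|Z^-u_\ell\|_\infty\le\log M$ with probability $1-o(1)$. The error under $H_0$ thus tends to zero.

Under $H_1$, with probability $1-o(1)$, each entry of $X^-u_k$ in the support of $z$ is at least $\rho\sqrt{\theta M}/4-\log M$. By (13), this exceeds $\log M$. The error under $H_1$ also tends to zero.

Since $q$ is fixed, every step takes time polynomial in $n$. This contradicts Assumption 2. ∎

### Proof of Lemma 2

The map $(x,y,z)\mapsto(x+y+z,\,x-y)$, with $z\in\{0,1\}$, embeds the slab as a subgraph of an eight-neighbor square of side $2\omega$. Tiling with such squares proves (a). Tiling directly with slabs proves (b).

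Part (c) follows the argument of Krivelevich and Nenadov [20, Theorem 8.1]; see also [21]. We include it because we need a bound on the branch sets. Let $d_{\max}$ be the maximum degree, and put

$$
\gamma=\frac{\varphi}{8d_{\max}},\qquad \varrho=\lceil\log_{1+\gamma}K\rceil,\qquad \ell=8\varrho+1.
$$

Every set of size between $K/4$ and $3K/4$ has at least $2\gamma K$ outside neighbors. We embed the slab of side $\lfloor\sqrt{\gamma K/(2\ell)}\rfloor$ with branch sets of size at most $\ell$.

Maintain a partition of $\mathcal V$ into *free*, *used* and *discarded* vertices, with all vertices initially free. The used vertices form a model of an induced subgraph of the slab, so there are at most $\gamma K$ of them. The discarded set $\mathcal B$ always has at most $\gamma|\mathcal B|$ free neighbors. While $|\mathcal B|<K/4$ and some slab vertex $v$ is unplaced, do the following.

If the branch set of a placed neighbor of $v$ has no free neighbor, discard that branch set. Otherwise choose a free vertex next to each such branch set, or one arbitrary free vertex if $v$ has no placed neighbor. There are at most five chosen vertices. Grow balls around them in the free subgraph.

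- If some ball $U$ contains at most half of the free vertices and has fewer than $\gamma|U|$ free outside neighbors, discard it.
- Otherwise each ball of radius $\varrho$ contains more than half of the free vertices. The balls intersect pairwise, so the chosen vertices lie in a connected free set of size at most $\ell$. Make it the branch set of $v$.

The invariants are preserved. Vertices only move forward in the order free, used, discarded, so the process stops within $2K$ steps. If it stopped with $|\mathcal B|\ge K/4$, then $|\mathcal B|\le3K/4$, and $\mathcal B$ would have at most $\gamma K+\gamma|\mathcal B|<2\gamma K$ outside neighbors. This is impossible, so the whole slab is placed. ∎

## References

[1] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989, 2026.

[2] R. Nassif, S. Vlaski, C. Richard, J. Chen, and A. H. Sayed, "Multitask learning over graphs: An approach for distributed, streaming machine learning," *IEEE Signal Process. Mag.*, 2020.

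[3] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Process.*, 2016.

[4] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, 2017.

[5] J. A. Soloff, A. Guntuboyina, and M. I. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252, 2020.

[6] E. Pavez, "Laplacian constrained precision matrix estimation: Existence and high dimensional consistency," arXiv:2111.00590, 2021.

[7] B. Efron and C. Morris, "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, 1972.

[8] G. Blanchard, J.-B. Fermanian, and H. Marienwald, "Estimation of multiple mean vectors in high dimension," arXiv:2403.15038, 2024.

[9] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

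[10] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[11] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

[12] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020; arXiv:2005.08099.

[13] Y. Luo and A. R. Zhang, "Open problem: Average-case hardness of hypergraphic planted clique detection," *COLT*, 2020.

[14] G. Wang, M. Lou, and A. Pananjady, "Do algorithms and barriers for sparse principal component analysis extend to other structured settings?" arXiv preprint, 2023.

[15] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, 1998.

[16] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions," *Ann. Probab.*, 1998.

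[17] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, 2008.

[18] P. C. Bellec, "Optimal bounds for aggregation of affine estimators," *Ann. Statist.*, 2018; arXiv:1410.0346.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[20] M. Krivelevich, "Expanders: how to find them, and what to find in them," in *Surveys in Combinatorics*, 2019.

[21] J. Chuzhoy and R. Nimavat, "Large minors in expanders," arXiv:1901.09349, 2019.
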